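# Supercooling of the Collapse Transition in Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exponentially many training points, the backward process of a discrete diffusion model commits to one of them at the collapse time $t_C$, the condensation point of a Random Energy Model. This theory concerns the exact backward kernel. A D3PM, even when perfectly trained, updates its variables independently. We ask when such a sampler collapses, and onto which training point. We answer both questions for the two-class Ising model with $N$ spins. We assume that the noise per step is uniformly small and is asymptotically constant near $t_C$, where its value satisfies $\log N/N\ll\beta\ll1$, and we exclude countably many values of the data-size exponent. The sampler does not collapse at $t_C$. It enters a supercooled regime in which its nearest training point changes at every step. It leaves this regime by nucleation after a Rayleigh-distributed number of steps of order $\beta^{-1/2}$. The output is still a training point, but its magnetization exceeds the typical value by an amount of order $\sqrt\beta$, proportional to the same Rayleigh variable. Hence the sampler concentrates on a vanishing fraction of the training set. We obtain the constants and the limiting cloning probability in closed form.

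*Keywords*: Discrete diffusion models, Collapse, Random Energy Model, Nucleation

## 1. Introduction

Biroli, Bonnaire, de Bortoli and Mézard [1] divided the backward dynamics of an ideally trained diffusion model into three regimes. A trajectory first wanders, then selects a class (speciation), and finally selects one training point (collapse). Collapse is the condensation transition of a Random Energy Model (REM) [2, 3]. Takahashi, Takahashi and Kabashima [4] extended this picture to discrete data, using an effective model with two classes of Ising spins.

Two backward processes appear in [4]. The theory of collapse concerns the exact time reversal of the forward process. The model trained in the speciation experiment is a D3PM [5], whose backward kernel is a product over sites. Ideal learning does not remove the difference. In one step of the exact process, all spins move toward the same randomly chosen training point. In one step of the ideal D3PM, each spin chooses its own. When does the second process collapse, and what does it generate?

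Earlier work on product kernels has concentrated on error bounds and step counts. Chen and Wang [6], Dmitriev, Huang and Wei [7] and Wainwright [8] bound the sampling error through the dual total correlation. A lower bound linear in the dimension is known for $\tau$-leaping [9]. The closest work is the second part of [6], which treats exponentially many uniform points on the hypercube. It finds a critical window of width $O(\sqrt{\log N/N})$ and crosses it with $\widetilde O(\sqrt N)$ score evaluations. Following Xun and Price [10], it also gives a matching lower bound for adversarially approximated scores. These results do not describe a sampler that has the exact posterior but takes steps too coarse to follow the transition.

We determine the limiting behavior of that sampler in the model of [4]. A training point attracts the trajectory only if its posterior weight exceeds a threshold $w^*>1/2$. Just past condensation such a weight is rare. All lighter points are left behind in one step, and the next step meets an essentially independent REM. Collapse thus becomes a nucleation event, whose rate grows linearly with the distance from $t_C$.

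The resulting bias is of order $\sqrt\beta$, in contrast with the first-order weak error of diffusion samplers in fixed dimension [11]. It favors training points close to the class prototype. A preference for prototypical examples was reported in [12] as an effect of training. Here the sampler alone produces it.

Sec. 2 defines the two backward processes and Sec. 3 the effective model. Sec. 4 states the results and derives the main theorem from five lemmas, which are proved in Appendices A–D. Sec. 5 summarizes the results and their limitations.

## 2. Discrete diffusion models with factorized backward steps

Step $t=1,\dots,T$ of the forward process flips each spin of $x\in\{-1,1\}^N$ independently with probability $\beta_t/2$, where $0<\beta_t<1$. Put $\Theta_t=\prod_{s\le t}(1-\beta_s)$ and $F_t=\tanh^{-1}\Theta_t$. Then

$$P(x_t=y\mid x_0=x)=\prod_i\frac{1+\Theta_tx_iy_i}{2}\propto e^{F_t\,x\cdot y}.$$

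Suppose that a single spin has mean $c$ at time $0$ and equals $y_i$ at time $t$. By Bayes' theorem, it flipped in step $t$ with probability $f_t(cy_i)$, where

$$f_t(z)=\frac{\beta_t}{2}\,\frac{1-\Theta_{t-1}z}{1+\Theta_tz}.$$

For a training set $\mathcal D=\{x^\mu\}_{\mu=1}^p$, let $P_0^e$ be the empirical distribution and $P_t^e$ its image at time $t$. The posterior weights at a state $y$ are

$$w_t^\mu=\frac{e^{F_t\,x^\mu\cdot y}}{\sum_\nu e^{F_t\,x^\nu\cdot y}}.$$

The *exact backward process* draws one index $\mu$ from these weights and then flips each spin $i$ independently with probability $f_t(x_i^\mu y_i)$. The *factorized sampler* $y_T,y_{T-1},\dots,y_0$ starts from a uniform $y_T$ and flips the spins independently with probabilities

$$\sum_\mu w_t^\mu f_t(x_i^\mu y_{ti}).\tag{1}$$

Its kernel is the product of the one-site marginals of the exact kernel. This is what a D3PM computes when its network returns the exact one-site posteriors.

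We measure collapse in two ways, both taken from [1].

- The *individual collapse time* $\tau$ is the largest $t$ such that $y_0$ is the unique nearest training point to $y_s$ for every $s\le t$. We set $\tau=0$ if there is no such $t$.
- The *cloning probability* $\phi_C(t)$ is the probability that two copies of the sampler give the same output, when they share the data and the path down to time $t$ and then evolve independently.

## 3. Effective model and noise schedules

Fix $m,\eta\in(0,1)$. As in [4], the training points are independent samples from

$$P_0=\eta P^++(1-\eta)P^-,\qquad P^\pm(x)=\prod_i\frac{1\pm mx_i}{2}.$$

We write $\mu\in\pm$ for the class of a point, and $P_t,P_t^\pm$ for the images of these laws at time $t$. The magnetization is $M(x)=N^{-1}\sum_ix_i$, and $M_t=M(y_t)$.

Let $p=\lceil e^{\alpha N}\rceil$ with fixed $0<\alpha<H_{\rm B}(\frac{1+m}2)$, where $H_{\rm B}$ is the binary entropy. The REM entropy of [4] can be written as $s_t=\alpha-I(\Theta_t)$, with

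$$I(\Theta)=H_{\rm B}\Big(\frac{1+m\Theta}2\Big)-H_{\rm B}\Big(\frac{1+\Theta}2\Big).$$

This function is strictly increasing. Define $\rho\in(0,1)$ by $I(\rho)=\alpha$, and put

$$t_C=\max\{t:\Theta_t\ge\rho\},\qquad \beta=\beta_{t_C}.$$

The schedule depends on $N$. We call it *admissible* if $\max_t\beta_t\to0$, $N\Theta_T^2\to0$ and $T\le N^{O(1)}$. We call it *locally constant* if, for every fixed $K$, $\beta_t/\beta\to1$ uniformly for $|t-t_C|\le K/\sqrt\beta$. A constant schedule with $N^{-O(1)}\le\beta=o(1)$ and $T=\lceil\beta^{-1}\log N\rceil$ has both properties.

The results involve the constants

$$F=\tanh^{-1}\rho,\qquad g=\frac{\tanh^{-1}(m\rho)}{F},\qquad g_1=\frac{m(1-\rho^2)}{1-m^2\rho^2},\qquad v=\frac{(1-m^2)(1-\rho^2)}{1-m^2\rho^2},$$

$$D_+=\rho(1-mg),\qquad D_-=D_++2m\rho(g-g_1),\qquad \kappa=\frac{D_+}{\sqrt{vFD_-}},\qquad b=m\rho\sqrt{vFD_-}.$$

The function $G(\lambda)=\tanh^{-1}(m\tanh\lambda)$ is strictly concave for $\lambda\ge0$, with $G(0)=0$ and $G'(0)=m$. Since $g=G(F)/F$ and $g_1=G'(F)$, we have $g_1<g<m$, and hence $0<D_+<D_-$. Concavity also shows that $g$ is strictly decreasing in $\alpha$. It is therefore irrational for all but countably many $\alpha$.

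All limits are taken as $N\to\infty$. Probabilities include the randomness of $\mathcal D$, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants independent of $N$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$.

## 4. Theoretical analysis

### 4.1. The collapse time and the generated sample

**Theorem 1.** *Let the schedule be admissible and locally constant, with $N\beta/\log N\to\infty$, and let $g$ be irrational. Let $R$ have the Rayleigh law $\mathbb P(R>r)=e^{-r^2/2}$, $r\ge0$.*

*(i) W.h.p. the output $y_0$ is a training point, and*

$$\left(\kappa\sqrt\beta\,(t_C-\tau),\ \frac{|M_0|-m}{b\sqrt\beta}\right)\longrightarrow(R,R)\quad\text{in distribution}.$$

*(ii) For every $r\ge0$,*

$$\phi_C\big(t_C-\lfloor r/\sqrt\beta\rfloor\big)\longrightarrow1-e^{-\kappa^2r^2/2}.$$

*(iii) W.h.p. no training point is nearest to the trajectory at two of the times $t_C,t_C-1,\dots,\tau$.*

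For example, $m=\rho=1/2$ gives $\alpha\approx0.099$, $g=\log_3(5/3)$, $\kappa\approx1.04$ and $b\approx0.093$.

For the exact process with the same schedule, the limit in (ii) equals $1$ for every $r>0$, by Eq. (A.2) below. Its output has $|M_0|=m+o(\sqrt\beta)$ w.h.p. Both the delay and the bias are thus caused by factorization.

**Corollary 2.** *Under the assumptions of Theorem 1, let $\zeta_N>0$ tend to zero arbitrarily slowly. W.h.p. the output lies in a subset of the training set, determined by $\mathcal D$ alone, whose expected relative size is at most $2e^{-\zeta_NN\beta}$. The total variation distance between $P_0^e$ and the law of $y_0$ given $\mathcal D$ tends to $1$ in probability.*

*Proof.* Take the points with $|M(x^\mu)|\ge m+\sqrt{2\zeta_N\beta}$, and apply Theorem 1(i) and Hoeffding's inequality. For the last statement, choose $\zeta_N$ with $\zeta_NN\beta\to\infty$. ∎

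The lower bound on $\beta$ is sharp up to its logarithm, by the following complement. It adapts the window-crossing strategy of [6] and the leave-one-out error analysis of [7] to the present model.

**Proposition 3.** *Let the schedule be admissible, and let $\epsilon\to0$ with $N\epsilon^2/\log N\to\infty$. Suppose that $N\beta_t\to0$ uniformly over the steps for which $[\Theta_t,\Theta_{t-1}]$ meets $[\rho-\epsilon,\rho+\epsilon]$. Then the total variation distance in Corollary 2 tends to $0$ in probability.*

### 4.2. The dynamics before and after collapse

The first two lemmas, proved in Appendix A, confine the problem to a neighborhood of $t_C$.

**Lemma 1.** *Let the schedule be admissible, and let $\Theta_{t_0}\le\rho-\epsilon$, where $\epsilon\to0$ and $N\epsilon^2/\log N\to\infty$. Up to an error $o(1)$ in total variation, $y_{t_0}$ has law $P_{t_0}$ and is independent of the training points and their classes. The same holds for a state drawn from $P^e_{t_0}$.*

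**Lemma 2.** *Fix any training set, schedule and state at time $t\ge1$, and suppose that $(1-w_t^\mu)/w_t^\mu\le\varepsilon$. With probability at least $1-(N+1)t\varepsilon$, the sampler satisfies $w_s^\mu>1/2$ for all $1\le s\le t$ and outputs $x^\mu$.*

For the rest of Sec. 4 we work under the assumptions of Theorem 1. Fix $K>0$. The *window* consists of the times from $t_0=t_C+\lceil K/\sqrt\beta\rceil$ down to $t_1=t_C-\lceil K/\sqrt\beta\rceil$. We write $k=t_C-t$, so that $\Theta_t=\rho(1+\beta k)+o(\sqrt\beta)$. All estimates below are uniform over the window.

By Lemma 1 and spin-reversal symmetry, we may assume that $y_{t_0}\sim P^+_{t_0}$ independently of the data. We condition on this state and on the class labels. W.h.p. $M_{t_0}=m\Theta_{t_0}+o(\sqrt\beta)$, and the number $p_+$ of points in class $+$ satisfies $\eta_N:=p_+e^{-\alpha N}\to\eta$. Finally, choose $L$ with

$$\log N\ll L\ll\min(N\beta,\sqrt N).$$

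Then $e^{-cL}$ and $e^{CL-cN\beta}$ are negligible.

### 4.3. The nucleation threshold

We measure overlaps relative to the ground state of the REM. With $h=\tanh^{-1}m$, a state $y$ of magnetization $M$ has

$$\frac1N\log\sum_xP^+(x)e^{\lambda x\cdot y}=\psi(\lambda,M):=\sum_\pm\frac{1\pm M}2\log\frac{\cosh(h\pm\lambda)}{\cosh h}.$$

At $(\lambda,M)=(F,m\rho)$ we have $\psi_\lambda=\rho$, $\psi_{\lambda\lambda}=v$ and $\psi_M=gF$. The function $J=\lambda\psi_\lambda-\psi$ satisfies $J(\tanh^{-1}\Theta,m\Theta)=I(\Theta)$ and $J_\lambda(F,m\rho)=Fv>0$. Thus $J(\lambda(M),M)=\alpha$ defines a smooth function near $M=m\rho$, with $\lambda(m\rho)=F$. Put

$$q(M)=\psi_\lambda(\lambda(M),M)=\frac{\alpha+\psi(\lambda(M),M)}{\lambda(M)}.$$

Differentiation gives $q'=\psi_M/\lambda$, so $q(m\rho)=\rho$ and $q'(m\rho)=g$. Define the *height* of a point and the *ball* at time $t$ by

$$u_t(x)=x\cdot y_t-Nq(M_t),\qquad B_t=\{x:u_t(x)>-L\}.$$

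Let $\lambda_t=\lambda(M_t)$, and let $\Pi_t(x)\propto P^+(x)e^{\lambda_tx\cdot y_t}$. Under this probability law the spins are independent with means $\tanh(h+\lambda_ty_{ti})$, and $u_t$ has mean zero. By the definition of $q$,

$$p_+P^+(x)=\eta_N\,e^{-\lambda_tu_t(x)}\,\Pi_t(x).\tag{2}$$

In particular, for large $N$,

$$p_+P^+(B_t)\le e^{\lambda_tL},\qquad p_+P^+(u_t>L)\le e^{-\lambda_tL}.\tag{3}$$

Suppose now that $M_t=m\Theta_t+o(\sqrt\beta)$. Expand the identity $J(F_t,m\Theta_t)-J(\lambda_t,M_t)=I(\Theta_t)-\alpha$ and use $\rho I'(\rho)=FD_+$. This gives the *supercooling*

$$\delta_t:=F_t-\lambda_t=\frac{D_+}{v}\,\beta k+o(\sqrt\beta).\tag{4}$$

The mean magnetization under $\Pi_t$ is $\bar m_t=\sum_\pm\frac{1\pm M_t}2\tanh(h\pm\lambda_t)$. This expression equals $m$ at $(\lambda,M)=(F_t,m\Theta_t)$, and its $\lambda$-derivative at $(F,m\rho)$ is $-m\rho v$. Hence

$$\bar m_t=m+m\rho D_+\beta k+o(\sqrt\beta).\tag{5}$$

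We use the following local limit theorem [13]. If $S$ is a sum of independent Bernoulli variables and has variance $V$, then

$$\sup_{j\in\mathbb Z}\Big|\sqrt{2\pi V}\,\mathbb P(S=j)-e^{-(j-\mathbb ES)^2/2V}\Big|\le C/\sqrt V,$$

with an absolute constant $C$. The heights lie on a lattice of spacing $2$. By Eq. (2), the expected number $n(u)=p_+P^+(u_t=u)$ of points of a fresh sample at a lattice height $u$ satisfies

$$n(u)\le(1+o(1))\,c_Ne^{-\lambda_tu},\qquad c_N=\frac{2\eta}{\sqrt{2\pi Nv}}.\tag{6}$$

Asymptotic equality holds uniformly on any range $|u|=o(\sqrt N)$.

**Lemma 3.** *There are a deterministic sequence $\xi\to0$ and a set of datasets of probability $1-o(1)$ such that the following holds, uniformly, conditional on any of these datasets.*

*(a) W.h.p., throughout the window, $|M_t-m\Theta_t|\le\xi\sqrt\beta$, each step flips at most $CN\beta$ spins, and at least $cN\beta$ of these have not been flipped earlier in the window.*

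*(b) For any history down to time $t$ that satisfies (a), $\sum_{\mu\in-}e^{F_tu_t(x^\mu)}\le e^{-cN}$.*

*(c) Given such a history, each $\mu\in+$ with $u_t(x^\mu)\ge-N\beta^{1/4}$ satisfies, with conditional probability at least $1-e^{-3FL}$,*

$$\left|\frac{u_{t-1}(x^\mu)-u_t(x^\mu)}{N\beta}-\big[w_t^\mu D_+-(1-w_t^\mu)D_-\big]\right|\le\xi.\tag{7}$$

The proof is in Appendix B. We enlarge $\xi$ so that $\xi\ge\beta^{1/4}$ and $\xi^2N\beta\gg L$. Under (a), heights change by $O(N\sqrt\beta)$ over the whole window. Thus (c) applies at all times to any point of class $+$ that ever lies in a ball.

By Eq. (7), a point rises only when its odds $w/(1-w)$ exceed

$$A^*=D_-/D_+>1,$$

up to an error $o(1)$. The threshold weight is therefore $w^*=D_-/(D_++D_-)$.

### 4.4. The renewal of the energy landscape

The trajectory depends on all the data, so the energies that it meets are not independent. To handle this dependence we introduce a *truncated sampler* $\tilde y_t$, which reads only the points of class $+$ in its current ball. With $u_t$ and $B_t$ computed from $\tilde y_t$, put

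$$\tilde\nu_t(\varphi)=\sum_{\mu\in+:\,x^\mu\in B_t}e^{F_tu_t(x^\mu)}\varphi(x^\mu)+p_+\sum_{x\notin B_t}P^+(x)e^{F_tu_t(x)}\varphi(x),\qquad \tilde Z_t=\tilde\nu_t(1).$$

It flips spin $i$ with probability $\tilde\nu_t(\varphi_i)/\tilde Z_t$, where $\varphi_i(x)=f_t(x_i\tilde y_{ti})$. A point in the ball has *truncated weight* $e^{F_tu_t}/\tilde Z_t$, and its truncated odds are defined accordingly. Both samplers start at $y_{t_0}$ and use the same uniform random variables to decide their flips.

Let $E_t=\bigcup_{t<s\le t_0}B_s$, and call the points of class $+$ in $E_t$ *seen*. Let $\mathcal F_t$ be generated by the states $\tilde y_s$, $s\ge t$, and by the indices and positions of the seen points. Whether a prescribed history occurs depends only on the uniform variables and on the points in its prescribed set $E_t$. Hence, given $\mathcal F_t$, the unseen points of class $+$ are independent with law $P^+(\,\cdot\mid E_t^c)$.

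Fix $c_1>0$. We call time $t$ *regular* if the following $\mathcal F_t$-measurable conditions hold, with $c$ as in Lemma 3(a).

- **(r1)** We have $|M(\tilde y_s)-m\Theta_s|\le\xi\sqrt\beta$ for all $s\ge t$. For all $s>t$, the states $\tilde y_s$ and $\tilde y_t$ differ in at least $cN\beta$ spins.
- **(r2)** There are at most $e^{2FL}$ seen points.
- **(r3)** Every seen point has $u_t\le-c_1N\beta$.

The truncated sampler is stopped at its first irregular time.

**Lemma 4.** *At a regular time $t$, the following holds conditionally on $\mathcal F_t$.*

*(a) The configuration of points of class $+$ in $B_t$ is within negligible total variation distance of the one given by a fresh sample of $p_+$ points from $P^+$.*

*(b) Except with negligible probability, $\tilde Z_t\ge N^{-2}$, and the number of these points is between $1$ and $e^{3FL/2}$. Each has height at most $L$ and magnetization within $\xi\sqrt\beta$ of $\bar m_t$.*

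*(c) Except with negligible probability, for every $\varphi\in\{1,\varphi_1,\dots,\varphi_N\}$, the sum $\sum_{\mu\in+}e^{F_tu_t(x^\mu)}\varphi(x^\mu)$ differs from $\tilde\nu_t(\varphi)$ by a negligible multiple of $\tilde Z_t$.*

It remains to compute how often a fresh landscape contains a heavy point. For a state $y$ with $|M(y)-m\Theta_t|\le2\xi\sqrt\beta$, let $H_t(y,A)$ be the probability that some point of a fresh sample lies in the ball and has truncated odds greater than $A$. Put $H_t(y,A)=0$ for other states, and write $k_+=\max(k,0)$.

**Lemma 5.** *Fix $A>1$. Then $H_t(y,A)\le C\sqrt\beta$ for every $y$. Suppose that $y$ is obtained by independent flips, with probabilities in $[c\beta,C\beta]$, from a fixed state whose magnetization is within $\xi\sqrt\beta$ of $m\Theta_{t+1}$. Then, uniformly,*

$$\mathbb E\,H_t(y,A)=\frac{D_+}{vFA}\,\beta k_++o(\sqrt\beta).$$

These two lemmas are proved in Appendices C and D. The irrationality of $g$ is used only in Lemma 5.

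### 4.5. Proof of Theorem 1

Fix $1<A_1<A^*<A_2$, and take $c_1=(D_--A_1D_+)/(3+3A_1)$. Let $\sigma$ be the first regular time, in the order of generation, at which some point has truncated odds greater than $A_1$. Put $\sigma=-\infty$ if there is no such time in the window.

**Step 1: regularity persists until $\sigma$.** Time $t_0$ is regular. Suppose that $t$ is regular and that the samplers agree down to time $t$. We discard the failure of Lemma 3(a) and events of negligible probability.

By Lemmas 3(b) and 4, the flip probabilities of the two samplers differ negligibly, as do the true and truncated weights in the ball. Thus $\tilde y_{t-1}=y_{t-1}$. Lemma 3(a) gives (r1) at time $t-1$. Summing the bound in Lemma 4(b) over the $O(\sqrt N)$ times in the window gives (r2).

A union bound now gives Eq. (7) for all points of class $+$ in $E_t\cup B_t$. If $t>\sigma$, their weights are at most $A_1/(1+A_1)+o(1)$. Each therefore loses at least $2c_1N\beta$ from a height of at most $L$, which gives (r3).

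By induction, w.h.p. all times $t\ge\sigma$ in the window are regular, the conclusions of Lemma 4(b) hold at these times, and the samplers agree at all times $t\ge\sigma-1$ in the window.

**Step 2: the law of $\sigma$.** Let $\mathcal R_t$ be the event that $t$ is regular. Let $S_t$ be the event that all times $s>t$ in the window are regular and have no point with truncated odds above $A_1$. Step 1 shows that $\sum_t\mathbb P(S_t\setminus\mathcal R_t)=o(1)$.

The event $S_t$ is decided before the flips leading from $t+1$ to $t$ are drawn. For $t<t_0$ and $A\in\{A_1,A_2\}$, Lemmas 4(a) and 5 therefore give

$$\begin{aligned}\mathbb P(S_t,\ \mathcal R_t,\ \text{some truncated odds exceed }A)&=\mathbb E\big[1_{S_t}H_t(\tilde y_t,A)\big]+o(\sqrt\beta)\\&=\mathbb P(S_t)\,\frac{D_+}{vFA}\,\beta k_++o(\sqrt\beta).\end{aligned}\tag{8}$$

In the first line, the bound $H_t\le C\sqrt\beta$ allowed us to drop $\mathcal R_t$. The same bound shows that the single time $t_0$ contributes $o(1)$.

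Put $\kappa_1^2=D_+/(vFA_1)$. Then $\mathbb P(S_{t-1})=(1-\kappa_1^2\beta k_+)\mathbb P(S_t)+e_t$, where $\sum_t|e_t|=o(1)$. Iteration yields

$$\mathbb P\big(t_C-\sigma>r/\sqrt\beta\big)\to e^{-\kappa_1^2r^2/2},\qquad0\le r\le K.\tag{9}$$

Comparing Eq. (8) for $A_1$ and $A_2$ shows that the event

$$\mathcal G=\{\sigma>t_1,\text{ and some point }x^*\text{ has truncated odds above }A_2\text{ at time }\sigma\}$$

fails with probability at most

$$e^{-\kappa_1^2K^2/2}+1-A_1/A_2+o(1).\tag{10}$$

**Step 3: nucleation is irreversible.** On $\mathcal G$, Eq. (7) gives $u_{\sigma-1}(x^*)\ge cN\beta$ w.h.p. We bound the sum of $e^{F_{\sigma-1}u_{\sigma-1}}$ over all other training points.

The other seen points had weights below $1/2$, so their heights fell. They contribute at most $e^{CL}$. Class $-$ contributes at most $e^{-cN}$.

Given $\mathcal F_{\sigma-1}$, each unseen point of class $+$ has a law bounded by $2P^+$. By Eq. (3), w.h.p. none has height above $L$. By Eqs. (4) and (9), w.h.p. $0\le\delta_{\sigma-1}\le1$. In that case Eq. (2) bounds the expected contribution of the heights at most $L$ by $2e^{L}$.

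Thus w.h.p. the odds against $x^*$ at time $\sigma-1$ are at most $e^{CL-cN\beta}$. Lemma 2 shows that w.h.p. $x^*$ remains the unique nearest point and is the output.

At each time $t\ge\sigma$ in the window, the ball contains a point of class $+$, no seen point, and no point of class $-$. Hence the nearest points at these times are all different, and $\tau=\sigma$. Finally, Lemma 4(b) and Eq. (5) give

$$M(x^*)=m+m\rho D_+\beta(t_C-\sigma)+o(\sqrt\beta).$$

After $N\to\infty$, let $A_1,A_2\to A^*$ and $K\to\infty$. Then $\kappa_1\to\kappa$ and the bound (10) vanishes. Since $m\rho D_+=b\kappa$, this proves (i) and (iii).

**Step 4: cloning.** Take $K>r$ and split the trajectory at $t=t_C-\lfloor r/\sqrt\beta\rfloor$. Steps 1–3 apply to each clone. The event $\sigma\ge t$ is common to both, and on it they output the same point, up to the errors in (10).

Otherwise, let $x^*$ be the output of the first clone and let $\sigma'<t$ be the nucleation time of the second. Condition on the data, the common path and the entire first clone. Then $x^*$ is a fixed point whose height along the second clone is at least $-CN\sqrt\beta$. By Lemma 3(c), w.h.p. it obeys Eq. (7) at every step of the second clone in the window after the split.

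If the second clone also output $x^*$, this point would lie outside its ball at time $\sigma'+1$ and inside it at time $\sigma'$. Its height would thus increase. But at time $\sigma'+1$ it is not the nearest point, so its weight is at most $1/2<w^*$, which contradicts Eq. (7). The two outputs therefore differ, and Eq. (9) with the same limits proves (ii). ∎

## 5. Summary

We studied collapse for an ideally trained factorized sampler in the two-class Ising model. Under the assumptions of Theorem 1, a supercooled regime separates REM condensation from commitment to a training point. At the $k$-th step past $t_C$, this regime ends with probability asymptotically $\kappa^2\beta k$. The length of the wait is recorded in the output, since later nucleation selects a more strongly magnetized point. Together with Proposition 3, this places the threshold for accurate sampling with a constant schedule at $\beta\approx1/N$, up to a logarithm.

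We have not treated rational $g$, or the crossover $1\lesssim N\beta\lesssim\log N$. The latter includes the scaling $\beta=\gamma/N$ used in [4], where successive landscapes remain correlated. The results also assume exact one-site posteriors, and make no claim about networks that generalize.

## Appendix A. The comparison with the exact backward process

We couple chains with independent flips by using common uniform variables. Along one of the chains, sum the absolute differences of the flip probabilities over all sites and times, and call the sum $\Sigma$. The chains separate with probability at most $\mathbb E\Sigma$. Stopping before the sum exceeds $\zeta$ also gives the bound $\zeta+\mathbb P(\Sigma>\zeta)$.

### A.1. Proof of Lemma 1

We begin with the truncation argument used for channel resolvability [14]. Let $t\ge t_0$, let $y\sim P_t$ be independent of $\mathcal D$, and put $W(x)=P(x_t=y\mid x_0=x)/P_t(y)$. For $|\varphi|\le1$, possibly depending on $y$, split the average below according to whether $W\le W_0$. A variance bound on the first part gives

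$$\mathbb E\Big|\frac1p\sum_\mu W(x^\mu)\varphi(x^\mu)-\mathbb E[\varphi(x_0)\mid x_t=y]\Big|\le\sqrt{W_0/p}+2\,\mathbb P_{\rm joint}(W>W_0).\tag{A.1}$$

Here $\mathbb P_{\rm joint}$ is the law of $(x_0,x_t)$ with $x_0\sim P_0$. Under this law, given the class $\pm$,

$$\log W\le C+\sum_i\log\frac{1+\Theta_tx_{0i}y_i}{1\pm m\Theta_ty_i}.$$

The summands are independent and uniformly bounded, with mean $I(\Theta_t)\le\alpha-2c_0\epsilon$ for some $c_0>0$. With $W_0=pe^{-c_0N\epsilon}$, Hoeffding's inequality bounds (A.1) by $Ce^{-cN\epsilon^2}$, which is negligible.

The case $\varphi=1$ proves the assertion about $P^e_{t_0}$. Normalizing the average changes it by at most $|p^{-1}\sum_\mu W(x^\mu)-1|$. Hence the flip probabilities (1) differ negligibly in mean from those computed with $P_0$ in place of $P_0^e$.

Next consider the exact backward chain of $P_0$. Its kernel is $\pi_+Q^++(1-\pi_+)Q^-$, where $\pi_+$ is the posterior probability of class $+$ and $Q^\pm$ flips spins independently with probabilities $f_t(\pm my_i)$. Let $\bar Q$ be the product of its marginals, with flip probabilities $\bar f_i$, and put

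$$d_i=\frac{[f_t(my_i)-f_t(-my_i)]^2}{\bar f_i(1-\bar f_i)}\le C\beta_t\Theta_t^2,\qquad d=\sum_id_i.$$

Let $X,X'$ be independent centered Bernoulli$(\pi_+)$ variables. The $\chi^2$ divergence of the kernel from $\bar Q$ is

$$\mathbb E\prod_i(1+XX'd_i)-1\le\mathbb Ee^{XX'd}-1\le\pi_+^2(1-\pi_+)^2d^2e^d.$$

Moreover,

$$\mathbb E\sqrt{\pi_+(1-\pi_+)}\le\sum_y\sqrt{P_t^+(y)P_t^-(y)}=(1-m^2\Theta_t^2)^{N/2}.$$

With $z_t=N\Theta_t^2$, the relative entropy between the two path laws started from $P_T$ is therefore at most

$$C\sum_t\beta_t^2z_t^2e^{-cz_t}\le C\max_t\beta_t\int_0^\infty ze^{-cz/2}\,dz\to0.$$

Also, $P_T$ is within $o(1)$ of the uniform law, since $N\Theta_T^2\to0$.

Now compare the chain $\bar Q$ with the sampler over the times $t\ge t_0$. By (A.1), the corresponding sum $\Sigma$ tends to zero in probability along the exact chain of $P_0$. The path laws are close, so it also does so along the chain $\bar Q$ started from the uniform law. The coupling completes the proof. ∎

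### A.2. Proof of Lemma 2

Consider the chain with flip probabilities $f_s(x_i^\mu y_i)$. It is the time reversal of the forward process started at $x^\mu$, so it ends at $x^\mu$. By Bayes' theorem, each ratio $P(y_s\mid x^\nu)/P(y_s\mid x^\mu)$ is a martingale along this chain for $s\ge1$. Hence $\mathbb E[(1-w_s^\mu)/w_s^\mu]\le\varepsilon$.

Its flip probabilities differ from (1) by at most $1-w_s^\mu$, so the coupling fails with probability at most $Nt\varepsilon$. By Markov's inequality, the probability that some $w_s^\mu\le1/2$ along this chain is at most $t\varepsilon$. ∎

### A.3. Proof of Proposition 3

Here let $t_0=\min\{t:\Theta_t<\rho-\epsilon\}$ and $t_1=\max\{t:\Theta_t>\rho+\epsilon\}$. By Lemma 1 we may start the sampler from $P^e_{t_0}$.

Fix $\mathcal D$, let $x_t$ be the forward process started from $P_0^e$, and let the subscript $-i$ denote omission of spin $i$. By the chain rule for entropy, the mean relative entropy of the exact step with respect to the factorized step is at most the sum over $i$ of the conditional mutual informations $\mathrm I(x_{t-1,i};x_{t-1,-i}\mid x_t)$.

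Put $c_{ti}=\mathbb E[x_{0i}\mid x_{t,-i}]$. Given $x_t$, spin $i$ flips with probability $f_t(c_{ti}x_{ti})$. Given also $x_{t-1,-i}$, this probability becomes $f_t(c_{t-1,i}x_{ti})$. The $\chi^2$ bound for Bernoulli laws therefore bounds the $i$-th mutual information by $C\beta_t\mathbb E(c_{t-1,i}-c_{ti})^2$.

Since $c_{ti}$ is a bounded martingale in decreasing time, the sum over $i$ and $t_1<t\le t_0$ is at most $CN\max_{t_1<t\le t_0}\beta_t\to0$. We may thus start the sampler from $P^e_{t_1}$.

This state is a noisy copy of a uniformly chosen point $x^\mu$. With $W$ as in A.1, the sum $\sum_{\nu\ne\mu}W(x^\nu)$ has mean at most $p$. The ratio $P_{t_1}/P^\pm_{t_1}$ has mean one under $P^\pm_{t_1}$, so Markov's and Chebyshev's inequalities give $\log W(x^\mu)\ge NI(\Theta_{t_1})-o(N\epsilon)$ w.h.p. Therefore

$$(1-w_{t_1}^\mu)/w_{t_1}^\mu\le e^{-cN\epsilon}\quad\text{w.h.p.}\tag{A.2}$$

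This estimate for the exact marginal does not use the assumption on $N\beta_t$. By Lemma 2, the output is $x^\mu$ w.h.p. ∎

## Appendix B. The derivation of the drift of the heights

We prove Lemma 3. Write $y^\circ=y_{t_0}$, and call a state *close* if it differs from $y^\circ$ in at most $N\beta^{1/4}$ spins. For close $y$ and $t$ in the window, $F_t\,x\cdot y=F\,x\cdot y^\circ+o(N)$ uniformly in $x$.

**The relevant points.** Let $\Pi(x)\propto P^+(x)e^{Fx\cdot y^\circ}$. Since $\alpha+\psi(F,m\rho)=F\rho$,

$$p_+P^+(x)e^{Fx\cdot y^\circ}=e^{NF\rho+o(N)}\,\Pi(x).\tag{B.1}$$

Fix a small $\zeta>0$ and put $\mathcal N=\{\mu\in+:x^\mu\cdot y^\circ\ge N(\rho-\zeta)\}$. Consider the terms $e^{Fx^\mu\cdot y^\circ}$.

- Their sum over class $+$ outside $\mathcal N$ has mean at most $e^{N(F\rho-\zeta^2/2+o(1))}$, by (B.1) and Hoeffding's inequality.
- Their sum over class $-$ has mean at most $p\,e^{N\psi(F,-M_{t_0})}=e^{N(F\rho-2m\rho gF+o(1))}$.
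- W.h.p. some term is $e^{NF\rho+o(N)}$. Indeed, by Eq. (6), a level $u=-\lambda_{t_0}^{-1}\log N+O(1)$ has expected occupancy of order $\sqrt N$.

Markov's inequality now gives (b), simultaneously for all close states. It also shows that the total weight outside $\mathcal N$ is $o(1)$ at all such states.

**Their empirical laws.** Let $\pi(x,y)=(1+mx)(1+\rho xy)/4$ on $\{-1,1\}^2$. Under $\Pi$ the spins are independent with laws $\pi(\cdot\mid y_i^\circ)$. Call a point atypical if the empirical law of $(x_i^\mu,y_i^\circ)$ differs from $\pi$ by more than $\zeta^{1/4}$. Call a pair $\mu\ne\nu$ atypical if the empirical law of $(x_i^\mu,x_i^\nu,y_i^\circ)$ differs by more than $\zeta^{1/4}$ from $\pi(y)\pi(x\mid y)\pi(x'\mid y)$.

On the region defining $\mathcal N$, Eq. (B.1) gives $p_+P^+\le e^{N(F\zeta+o(1))}\Pi$. By Hoeffding's inequality, the expected number of atypical points and pairs in $\mathcal N$ is at most $e^{N(2F\zeta-c\sqrt\zeta+o(1))}$. This tends to zero for small $\zeta$.

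We now let $\zeta\to0$ sufficiently slowly. W.h.p. all points and pairs in $\mathcal N$ then have the stated empirical laws up to $o(1)$, relative to every close state. Moreover, $\mathcal N$ contains every point to which (c) refers. Fix a dataset with these properties.

**The mean increments.** For single spins $x,y$,

$$f_t(xy)=\beta\left[\frac{\pi(x,-y)}{2\pi(x,y)}+o(1)\right],$$

and a flip changes $y$ by $-2y$. At a close state, the mean increment of the magnetization is therefore

$$-\beta\sum_{x,y}\pi(x,-y)\,y+o(\beta)=\beta m\rho+o(\beta).$$

For $\mu\in\mathcal N$, consider the mean increment of $\sum_i(x_i^\mu-g)y_i$, divided by $N\beta$. Up to $o(1)$, the term $\nu=\mu$ of the mixture (1) contributes its weight times

$$-\sum_{x,y}\pi(x,-y)\,y(x-g)=\rho-gm\rho=D_+.$$

Let $\bar x(y)=(m+\rho y)/(1+m\rho y)$ be the mean of $\pi(\cdot\mid y)$. Each other $\nu\in\mathcal N$ contributes its weight times

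$$-\sum_y\pi(-y)\,y\,(\bar x(y)-g)=-D_++m\rho\sum_y(\bar x(y)-g)=-D_-.$$

Here we used $\pi(-y)=\pi(y)-m\rho y$ and $\bar x(1)+\bar x(-1)=2g_1$.

**Concentration.** Given the data and the history, the flips are independent with probabilities in $[c\beta,C\beta]$. By Bernstein's inequality, a linear combination of their indicators with bounded coefficients deviates from its mean by $\zeta'N\beta$ with probability at most $2e^{-c\zeta'^2N\beta}$, for $\zeta'\le1$. Choose $\zeta'\to0$ with $\zeta'^2N\beta\gg L$.

This gives the bounds on the numbers of flips in (a), and these bounds keep the trajectory close throughout the window. Both $M_t$ and $m\Theta_t$ increase by $\beta m\rho+o(\beta)$ per step, which gives the rest of (a). Finally,

$$N[q(M_{t-1})-q(M_t)]=g\sum_i(y_{t-1,i}-y_{ti})+o(N\beta),$$

and (c) follows. ∎

## Appendix C. The derivation of the renewal property

We prove Lemma 4. For $s>t$, the laws $\Pi_s$ and $\Pi_t$ are product measures. By (r1), their one-site means differ by at least a positive constant at $cN\beta$ sites. Thus $\sum_x\sqrt{\Pi_s(x)\Pi_t(x)}\le e^{-cN\beta}$.

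We also have $1_{B_s}\le e^{\lambda_s(u_s+L)/2}$ and $\min(1,e^{F_tu_t})\le e^{\lambda_tu_t/2}$. Using Eq. (2) and summing over $s$, we obtain

$$p_+\sum_{x\in E_t}P^+(x)\min\big(1,e^{F_tu_t(x)}\big)\le e^{CL-cN\beta}.\tag{C.1}$$

It follows that both $p_+P^+(E_t\cap B_t)$ and $p_+\sum_{x\in E_t\setminus B_t}P^+(x)e^{F_tu_t(x)}$ are negligible.

Let $n_E\le e^{2FL}$ be the number of seen points. By Eq. (3), $P^+(E_t)$ and $P^+(B_t)$ are at most $e^{-cN}$.

**(a)** By (r3), no seen point lies in $B_t$. Couple the $p_+-n_E$ unseen points with a fresh sample of $p_+$ points, recording only the positions inside $B_t$. The coupling fails with probability at most

$$p_+P^+(E_t\cap B_t)+2p_+P^+(B_t)P^+(E_t)+n_EP^+(B_t),$$

which is negligible.

**(b)** By (a), it suffices to consider a fresh sample. Eq. (3) and Markov's inequality give the upper bounds on the number of points and on their heights. By Eq. (2) and Hoeffding's inequality under $\Pi_t$, the expected number of points in $B_t$ that violate the magnetization bound is at most $2e^{\lambda_tL-\xi^2N\beta/2}$.

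By Eq. (6), a level $u=-\lambda_t^{-1}\log N+O(1)$ is empty with probability at most $e^{-c\sqrt N}$. A point at this level lies in $B_t$ and contributes $N^{-1+o(1)}$ to $\tilde Z_t$.

**(c)** The points in $B_t$ contribute equally to both expressions. The seen points contribute at most $e^{2FL-F_tc_1N\beta}$ to the true sum. The contribution of the unseen points outside $B_t$ has conditional variance at most

$$2p_+\sum_{x\notin B_t}P^+(x)e^{2F_tu_t(x)}\le2e^{-(2F_t-\lambda_t)L},$$

and conditional mean

$$\frac{p_+-n_E}{1-P^+(E_t)}\sum_{x\notin B_t\cup E_t}P^+(x)e^{F_tu_t(x)}\varphi(x).$$

The prefactor is $p_+(1+O(e^{-cN}))$. By (C.1), restoring the terms in $E_t\setminus B_t$ changes the mean negligibly. Chebyshev's inequality, a union bound over $\varphi$, and $\tilde Z_t\ge N^{-2}$ complete the proof. ∎

## Appendix D. The derivation of the nucleation rate

We prove Lemma 5, writing $\lambda=\lambda_t$ and $\delta=\delta_t$. At fixed low temperature, REM partition functions have stable limits [15], or semi-stable subsequential limits when the energies lie on a lattice [16]. Here we need a rare-event estimate as $\delta\to0$, which we derive directly.

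Since $A>1$, at most one point can have odds above $A$. Let $Z'$ be $\tilde Z_t$ with one of the $p_+$ sample points omitted. Then

$$H_t(y,A)=\sum_{u>-L}n(u)\,\mathbb P\big(Z'<e^{F_tu}/A\big).\tag{D.1}$$

The levels $u>L$ contribute negligibly, by Eq. (3).

**An upper bound.** Let $\bar\delta>0$ be of order $\sqrt\beta$ with $\bar\delta\ge\delta$, and let $|u|\le L$. We use $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$, together with the independence of the sample points. This gives

$$\mathbb P(Z'<e^{F_tu})\le e\,\mathbb E\exp(-Z'e^{-F_tu})\le e\,\exp\Big(-\tfrac12\sum_{u'\le u}n(u')e^{F_t(u'-u)}\Big).$$

The levels $u'\le-L$ in the last sum come from the deterministic part of $Z'$.

Keep only the levels $u-1/\bar\delta\le u'\le u$. Since $L+1/\bar\delta=o(\sqrt N)$, Eq. (6) is an asymptotic equality there. Each such level contributes at least $c\,c_Ne^{-\lambda u}$. With $z(u)=c_Ne^{-\lambda u}/\bar\delta$, the term $u$ of (D.1) is therefore at most

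$$C\bar\delta\,z(u)e^{-cz(u)}.\tag{D.2}$$

The numbers $z(u)$ form a geometric progression whose ratio is bounded away from $1$. Thus $H_t\le C\bar\delta$ for large $N$, where $C$ does not depend on $\bar\delta/\sqrt\beta$.

This proves the first assertion. By Eq. (4), it also gives $H_t\le C\zeta\sqrt\beta$ whenever $k\le\zeta/\sqrt\beta$. As $\zeta>0$ is arbitrary, it remains to treat $k\ge\zeta/\sqrt\beta$. In that range $\delta$ is positive and of order $\sqrt\beta$.

**The rate at a fixed state.** Define $a$ by $c_Ne^{-\lambda a}=2\delta$, so that $a=O(\log N)$. Put $j=u-a$. For $|j|=o(\sqrt N)$,

$$n(a+j)=(1+o(1))\,2\delta e^{-\lambda j}.$$

We claim that $e^{-F_ta}Z'\to1$ in probability. The expected number of points with $j>0$ is $O(\delta)$, so w.h.p. there are none. The levels $j\le0$ contribute a mean of

$$(1+o(1))\,2\delta\sum_{j\le0}e^{\delta j}\to1.$$

Here asymptotic equality in Eq. (6) covers $|j|\le C/\delta$ for every fixed $C$, and the upper bound controls the remaining tail. The variance of this contribution is at most $C\delta\sum_{j\le0}e^{(2F_t-\lambda)j}=O(\delta)$. This proves the claim.

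The variable $j$ runs over $2\omega+2\mathbb Z$, where

$$\omega=\tfrac12\big(N-Nq(M(y))-a\big).$$

Define the $1$-periodic function

$$\Gamma(\omega,A)=2\sum_{j\in2\omega+2\mathbb Z}e^{-Fj}\,1\{e^{Fj}>A\}.$$

Eq. (D.2) with $\bar\delta=\delta$ controls the terms of (D.1) with large $|j|$, and the claim determines the others. For any fixed $0<A'<A<A''$ we obtain, uniformly in $y$,

$$\Gamma(\omega,A'')-o(1)\le H_t(y,A)/\delta\le\Gamma(\omega,A')+o(1).\tag{D.3}$$

**Averaging over the lattice phase.** The phase $\omega$ depends on $y$ only through its number $n_+$ of up spins. This number is a sum of independent Bernoulli variables, with variance of order $N\beta\to\infty$. By the local limit theorem, $n_+$ and $n_++1$ are within $o(1)$ in total variation. Also, w.h.p. $|M(y)-m\Theta_t|\le\frac32\xi\sqrt\beta$.

In this range, increasing $n_+$ by one changes $Nq$ by $2g+o(1)$. It changes $a$ by $O((\log N+1/\delta)/N)=o(1)$. Thus it changes $\omega$ by $-g+o(1)$. For every fixed integer $\ell\ne0$, it follows that

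$$\mathbb Ee^{2\pi i\ell\omega}=e^{-2\pi i\ell g}\,\mathbb Ee^{2\pi i\ell\omega}+o(1).$$

Since $g$ is irrational, these Fourier coefficients tend to zero. Hence $\omega$ is asymptotically uniform modulo $1$.

The function $\Gamma(\cdot,A)$ is bounded, has one discontinuity per period, and satisfies

$$\int_0^1\Gamma(\omega,A)\,d\omega=\int_{F^{-1}\log A}^\infty e^{-Fj}\,dj=\frac1{FA}.$$

Take expectations in (D.3), use Eq. (4), and let $A',A''\to A$. This gives $\mathbb EH_t(y,A)=D_+\beta k/(vFA)+o(\sqrt\beta)$. ∎
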